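\documentclass[11pt,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Send}{\textsc{Send}}
\newcommand{\Relay}{\textsc{Relay}}
\newcommand{\Chal}{\textsc{Challenge}}

\begin{document}

\title{On the Overlays that Sustain Epidemic Dissemination without a Monitor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine when rational nodes can sustain an epidemic dissemination protocol with no monitoring mechanism at all. The game is repeated in synchronous stages on a fixed, commonly known directed overlay with reliable links. The source is passive, there is no mediator or side channel, and each node sees only the packets that it sends and receives. To obtain the \emph{core} of an overlay, delete the edges between strongly connected components, ignore directions, and keep the nodes that lie on a cycle through the source. We prove that, for any discount factors, no Nash equilibrium sends a packet over an edge outside the core. Conversely, any forwarding pattern inside the core that gives each core node more than it gets from the source alone is approximated by exact sequential equilibria, once nodes are sufficiently patient. This yields the critical benefit-to-cost ratio for gossip on the core. It is the ratio that would be needed even under perfect public monitoring.
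\keywords{Epidemic Dissemination, Repeated Games, Private Monitoring, Directed Networks.}
\end{abstract}

\section{Introduction}
In an epidemic broadcast, each node that obtains a packet relays it to some randomly chosen neighbors. The resulting redundancy gives high reliability~\cite{Birman}, but it also invites free-riding: a node that stops relaying saves bandwidth and still receives almost everything. When links are directed, the victim may have nothing to withhold in return.

Vila\c{c}a and Rodrigues~\cite{VR13} modeled this situation as an infinitely repeated game. They asked for which overlays, and for which benefit-to-cost ratios, punishments make cooperation rational. Their positive results use a monitor that detects every defection without error, and whose accusations are relayed honestly and for free. They left imperfect monitoring and unreliable accusations to future work. Their conditions on the topology concern one family of strategies.

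Removing the monitor raises three difficulties. A node that gets no packet cannot tell whether its neighbor withheld the packet or never had it. An accusation costs bandwidth, may be false, and starts a punishment that also harms the accuser. Finally, in a directed overlay, an accusation may have no route except through the accused.

This paper answers both questions of~\cite{VR13} for patient nodes, for all strategies and with no monitor. The only thing that a node can do is to forward or withhold packets of the stream, and it pays for each packet that it forwards. The source never reacts, and there is no public randomness or cryptography. We assume synchronous stages, reliable links, common knowledge of the overlay and the parameters, and no collusion. Our contributions are the following.

\begin{itemize}
\item We characterize the edges on which cooperation is possible. An edge carries packets in some equilibrium, for some benefits, costs and discount factors, if and only if it belongs to the core (Corollary~\ref{cor:top}). Thus directed paths that avoid the accused are not needed. Inside a strongly connected component, only \emph{undirected} connectivity to the source matters.

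\item We prove a folk theorem in sequential equilibrium on every directed overlay (Theorem~\ref{thm:main}). Suppose that some forwarding pattern inside the core gives every core node strictly more than it gets from the source alone. Then patient nodes can approximate a pattern if and only if it uses only the core and gives every node at least that much.

\item We derive the critical benefit-to-cost ratio of any gossip protocol that uses exactly the core edges (Corollary~\ref{cor:eff}). Let node $i$ have expected fanout $\bar p_i$, reliability $1-q_i$, and probability $\rho_i$ of being served by the source. Its critical ratio is
\[
\bar p_i\,\frac{1-q_i}{1-q_i-\rho_i}.
\]
If the source does not serve $i$, this is just $\bar p_i$, whatever the reliability. No monitor can lower it.
\end{itemize}

The reason for these results is that a node can suppress good news about itself but cannot invent it. It cannot forward packets that it does not hold, and it cannot guess a secret that one neighbor gave to another. Most of the work lies in making every node willing, after every history, to carry such news about the others.

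Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:model} defines the game. Section~\ref{sec:nec} proves the necessary conditions. Section~\ref{sec:pack} shows how packets can replace a monitor, and Section~\ref{sec:eq} builds the equilibrium. Section~\ref{sec:disc} discusses the limits of the results. The three longest proofs are in the appendices.

\section{Related Work}\label{sec:rel}
BAR Gossip and FlightPath~\cite{Li06,Li08} rely on balanced or nearly balanced exchanges, which need symmetric interactions. LiFTinG~\cite{Lifting} detects free-riders in asymmetric gossip, without an equilibrium analysis. Closest to us is~\cite{VR13}, whose utility function we keep. For its punishing strategies, a complaint must reach a supplier of the accused along a directed path that avoids the accused. A later paper by the same authors~\cite{VR15} obtains sequential equilibria with costly monitoring, but on the complete graph, with a trusted mediator and cryptography. Their study of pairwise exchanges on dynamic undirected networks~\cite{VR16} also requires paths that avoid the accused.

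Folk theorems on networks go back to Renault and Tomala~\cite{RT98}, who identified the role of 2-connectivity. Laclau~\cite{Laclau} treats Nash equilibria with local interaction and messages. Benso~\cite{Benso} treats perfect Bayesian equilibria on undirected networks where players see the actions of their neighbors and exchange free messages. In our game actions are hidden, and every signal is costly and may be lost.

Two earlier ideas underlie Section~\ref{sec:pack}. Wolitzky~\cite{Wolitzky} showed that transferable tokens let information cross a cut vertex, and packets play a similar role for us. In secure communication on directed networks, a key sent along an edge is used to protect a message that travels the other way~\cite{DW02,SR06}. Renou and Tomala~\cite{RT12} used this to implement mechanisms, with free messages and a trusted designer, on networks that are strongly connected to the designer and weakly 2-connected. Their condition is a close relative of the core.

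Our equilibrium makes each node indifferent to how it treats the others, following Piccione~\cite{Piccione} and Ely and V\"alim\"aki~\cite{EV}. The division into blocks, with a good and a bad state for each player, comes from H\"orner and Olszewski~\cite{HO} and Sugaya~\cite{Sugaya}. The statistical reviews come from Radner~\cite{Radner}. These folk theorems do not cover our game. Monitoring is far from perfect, the signals do not have full support, and one node may control all the information that flows between two others.

\section{Model}\label{sec:model}

\subsection{System Model}
The overlay is a finite directed graph $G=(\mathcal N,E)$ without loops. In each stage $t=0,1,\dots$, an external source $s$ emits one packet. It \emph{serves} each node $i$ with probability $\rho_i\in[0,1)$, independently across nodes and stages. A node with $\rho_i>0$ is a \emph{seed}.

Before each stage, every node $i$ chooses a set $a_i$ of its out-edges to \emph{open}. We identify the profile $a$ with the set of all open edges. A node \emph{holds} the packet if it is reachable along open edges from a served node. The packet crosses every open edge whose tail holds it. The set $y$ of these edges is the \emph{traffic}, and $y_i$ is the set of out-edges of $i$ in $y$. The probability that $i$ holds the packet is $r_i(a)$. Whether $i$ holds the packet never depends on $a_i$.

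After each stage, node $i$ learns whether it was served and which of its own in-edges and out-edges are in $y$. It learns nothing else.

\subsection{Game Theoretical Model}
Node $i$ gains $\beta_i>0$ if it holds the packet, and pays $\gamma_i>0$ for each edge of $y_i$. Its expected stage utility is
\[
u_i(a)=r_i(a)\,(\beta_i-\gamma_i|a_i|).
\]
It maximizes the sum of its utilities, discounted by $\omega_i\in(0,1)$. By opening nothing, it secures at least $\beta_i\rho_i$ per stage. Nodes have perfect recall and may make private random draws with finitely many values. We treat a draw as a chance move that the node observes and is free to ignore.

A \emph{sequential equilibrium}~\cite{KW} is a strategy profile together with beliefs that meet two conditions. First, they are the pointwise limit of completely mixed profiles and the beliefs that these induce. Second, each node's continuation strategy is optimal after each of its private histories.

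\subsection{Sustainability}
A \emph{pattern} is a distribution $\alpha$ on subsets of $E$. It determines the reliability $r_i(\alpha)$ of each node, the utility $u_i(\alpha)$, and the \emph{load} $\ell_e(\alpha)=\Pr[e\in y]$ of each edge. In the gossip protocols of~\cite{VR13}, each edge $(i,j)$ is opened independently with probability $p_i[j]$. Writing $q_i=1-r_i$ and $\bar p_i=\sum_jp_i[j]$, we recover the utility $(1-q_i)(\beta_i-\gamma_i\bar p_i)$ used there.

\begin{definition}\label{def:sus}
A pattern $\alpha$ is \emph{sustainable} if for every $\varepsilon>0$ there are an integer $H$ and $\bar\omega<1$ with the following property. For all discount factors in $(\bar\omega,1)$, there is a sequential equilibrium in which, for every $k\ge0$, all reliabilities and loads, averaged over stages $kH,\dots,(k+1)H-1$, are within $\varepsilon$ of those of $\alpha$.
\end{definition}

\section{Necessary Conditions}\label{sec:nec}

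\subsection{The Core of an Overlay}
\begin{definition}
Delete from $G$ the edges between different strongly connected components, join $s$ to every seed, and take the underlying simple undirected graph. A \emph{core node} is a node that lies on a cycle through $s$ in this graph. The core nodes of one strongly connected component, if there are any, form a \emph{core component}. A \emph{core edge} is an edge of $G$ with both ends in the same core component.
\end{definition}

For example, take four nodes with seeds $1$ and $4$, and edges
\[
(1,2),\ (2,3),\ (3,1),\ (1,3),\ (2,4),\ (4,1).
\]
The overlay is strongly connected and has the undirected cycle $s,1,3,2,4,s$, so every edge is a core edge. Yet node $3$ can send only to node $1$, and has no packet that did not pass through node $1$. Hence the edge $(1,3)$ violates the path condition of~\cite{VR13}.

A \emph{weak component} is a connected component when directions are ignored.

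\begin{lemma}\label{lem:core}
Let $D$ be a strongly connected component that contains a seed.
\begin{enumerate}
\item[(a)] If $D$ contains a core component $C$, then $|C|\ge2$ and $G[C]$ is strongly connected. For each $i\in C$, every weak component of $G[C]-i$ contains a seed.
\item[(b)] Every edge of $G[D]$ that is not a core edge has an end in a seedless weak component of $G[D]-i$, for some $i\in D$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $D$ has a single seed $i$, then it has no core node and (b) holds with this $i$. Otherwise, let $U$ be the undirected graph on $D\cup\{s\}$. Since $G[D]$ is connected, any two edges at $s$ lie on a common cycle. They therefore belong to one maximal 2-connected subgraph $B$ of $U$, whose vertex set is $C\cup\{s\}$ and includes all seeds of $D$.

By maximality, each component of $U-B$ has exactly one neighbor $i$ in $B$, and $i\ne s$. It is thus a seedless weak component of $G[D]-i$, which gives (b). A simple path between two nodes of $C$ cannot enter such a component, so $G[C]$ is strongly connected. Finally, $B-i$ is connected, so each weak component of $G[C]-i$ contains a neighbor of $s$.
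\end{proof}

\subsection{Edges outside the Core are Ineffective}
\begin{theorem}\label{thm:nec}
For any discount factors and any Nash equilibrium:
\begin{enumerate}
\item[(a)] almost surely, packets cross only core edges;
\item[(b)] the lower limit of the time average of the expected utility of each node $i$ is at least $\beta_i\rho_i$.
\end{enumerate}
Part (b) also holds if all actions are publicly observed.
\end{theorem}
\begin{proof}
(a) Let $(i,j)$ be an edge such that $j$ cannot reach $i$. Node $i$ can keep this edge closed and otherwise behave as if it had followed its strategy. The set of nodes that can reach $i$ is closed under taking in-neighbors and excludes $j$. By induction on stages, the packets received in this set do not change. The deviation saves the cost of every packet sent on $(i,j)$, so almost surely there is none.

Now fix a strongly connected component $D$. The nodes outside $D$ that can reach $D$ are unaffected by what its members do. So no packet enters $D$ from another node, even if a member of $D$ deviates. In particular, a seedless $D$ has no traffic.

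Let $X$ be a seedless weak component of $G[D]-i$. Node $i$ can close its edges into $X$ and privately simulate the strategies of $X$. This is possible because $X$ receives packets only through $i$, and $i$ knows when it holds one. Node $i$ then acts on the simulated history. Any path inside $D$ that visits $X$ from outside enters and leaves through $i$. Hence the deviation changes neither the packets held in $D\setminus X$ nor the observations of its nodes other than $i$. It saves the cost of every packet sent into $X$, so almost surely there is none. Lemma~\ref{lem:core}(b) completes the proof.

(b) Let $U_t$ be the expected utility of $i$ in stage $t$. Since $i$ can follow its strategy until $t$ and open nothing afterwards, we have $(1-\omega_i)\sum_{t'\ge t}\omega_i^{t'-t}U_{t'}\ge\beta_i\rho_i$. The average of the left side over $t<N$ is $\frac1N\sum_{t<N}U_t+O(1/N)$.
\end{proof}

\section{Monitoring with Packets}\label{sec:pack}
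We now fix a core component $C$, with $n=|C|$. Until Section~\ref{sec:seq}, nodes, edges and paths are those of $G[C]$. Let $T$ be a large integer and $L=\lceil\ln^2T\rceil$. A quantity is \emph{negligible} if it is $O(T^{-d})$ for every $d$. Implicit constants may depend on the stage game and the target pattern, but not on $T$ or the discount factors.

\subsection{Traffic Reveals Utilities}
Every edge has an end other than $i$, so the other nodes jointly know the whole traffic. They do not know when $i$ is served, but they can estimate its utility without bias.

\begin{lemma}\label{lem:traffic}
There is a function $\hat r_i$ on sets of edges such that $\E[\hat r_i(y)\mid a]=r_i(a)$ for every $a$. Hence $\hat u_i(y)=\beta_i\hat r_i(y)-\gamma_i|y_i|$ satisfies $\E[\hat u_i(y)\mid a]=u_i(a)$.
\end{lemma}
\begin{proof}
Call a set of edges \emph{reduced} if the tail of each of its edges is reachable from a seed within the set. Deleting the other edges from $a$ changes neither $r_i$ nor the law of $y$. If $a$ is reduced, then $y$ is a reduced subset of $a$, and $y=a$ when all seeds are served. So the matrix $\Pr[y\mid a]$, indexed by reduced sets, is triangular with positive diagonal. Solve for $\hat r_i$ on reduced sets, and set it to $0$ elsewhere.
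\end{proof}

\subsection{Steps and Hops}
We define three procedures that carry an input bit from a node $j$ to a node $k$. The first two are \emph{steps}. A step lasts $L$ stages, and all edges that are not mentioned stay closed. For each node, fix a simple \emph{supply path} to it from a seed. We say that $i$ \emph{dominates} $j\ne i$ if every path from a seed to $j$ contains $i$. A dominated node is never a seed.

\begin{itemize}
\item $\Send(j,k)$, for an edge $(j,k)$. The supply path of $j$ is open, and $j$ opens $(j,k)$ iff the input is $1$. The output is $1$ iff some packet crosses $(j,k)$. Both ends observe it.

\item $\Relay(j,i,k)$, for edges $(j,i)$ and $(i,k)$ where $i$ does not dominate $j$. A fixed path from a seed $o$ to $j$ that avoids $i$ is open, and so is $(i,k)$. Node $j$ opens $(j,i)$ iff the input is $1$. The output is $1$ iff more than $\bigl(\rho_i+\frac12(1-\rho_i)\rho_o\bigr)L$ packets cross $(i,k)$.

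\item $\Chal(j,i,k)$, for an edge $(k,j)$ where $i$ dominates both ends. It consists of $L$ \emph{trials}. In a trial, $k$ draws a uniform bit $z$ and runs $\Send(k,j)$ with input $z$. Node $j$ takes the conjunction of the output of that step and its own input. This bit is returned to $k$ by consecutive $\Send$ steps along a fixed simple path, which may contain $i$. Each output is the next input. The trial \emph{passes} if a packet entered $k$ during the first step and the last output equals the first output. The output of the procedure is $1$ iff all trials pass.
\end{itemize}

When $j,k\neq i$, each of $\Send(j,k)$, $\Relay(j,i,k)$ and $\Chal(j,i,k)$ is a \emph{hop around $i$} from $j$ to $k$. A hop takes $O(L^2)$ stages, and its output is a function of the traffic seen by $k$.

\subsection{Certificates are Hard to Forge}
Node $i$ may be able to block a hop around it. The next lemma shows that it can hardly ever turn a $0$ into a $1$. It also shows that $i$ need not know the input to behave optimally, which will keep beliefs out of the analysis.

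\begin{lemma}\label{lem:hop}
Fix a hop around $i$, and suppose that the other nodes follow it. Let $\phi_b$ be the maximum, over strategies of $i$, of the probability of output $1$ on input $b$.
\begin{enumerate}
\item[(a)] $\phi_0$ is negligible, and $i$ attains it by following the hop.
\item[(b)] If $i$ follows the hop, input $1$ gives output $0$ with negligible probability.
\item[(c)] One strategy of $i$ attains both $\phi_0$ and $\phi_1$.
\end{enumerate}
\end{lemma}
\begin{proof}[outline]
In a $\Relay$, node $i$ cannot forward more packets than it holds. In a $\Chal$ with input $0$, it learns nothing about the bits $z$. Appendix~\ref{app:hop} has the complete proof.
\end{proof}

\begin{lemma}\label{lem:chain}
For all distinct $i,j,k\in C$, there is a chain of hops around $i$ from $j$ to $k$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:core}(a), there is an undirected path in $G[C]-i$ from $j$ to a node $j_1$ that $i$ does not dominate. Choose a shortest one, so that all its earlier nodes are dominated. Cross each forward edge by a $\Send$. The head of a backward edge is dominated, hence so is its tail, and we cross it by a $\Chal$.

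Next, follow a simple directed path from $j_1$ towards $i$ by $\Send$ steps, up to the node $j_2$ that precedes $i$. This node is not dominated. Let $k_2$ be the successor of $i$ on a simple path from $i$ to $k$. Use $\Relay(j_2,i,k_2)$, and finish with $\Send$ steps along that path.
\end{proof}

Fix one chain for each triple. A \emph{certificate around $i$} from $j$ to $k$ runs the hops of the chain in order, each output being the next input. When $j=k$, a certificate takes no time and outputs its input.

\section{The Equilibrium}\label{sec:eq}
Fix a pattern $\alpha$ on $G[C]$ that has full support and satisfies $v_i:=u_i(\alpha)>\beta_i\rho_i$ for every $i\in C$.

\begin{lemma}\label{lem:dim}
For all small $\eta>0$, there are patterns $\alpha^m$, indexed by $m\in\{0,1\}^C$, such that $u_i(\alpha^m)=v_i+3\eta$ if $m_i=1$ and $u_i(\alpha^m)=v_i-3\eta$ if $m_i=0$. They converge to $\alpha$ as $\eta\to0$.
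\end{lemma}
\begin{proof}
Since $\alpha$ has full support, it suffices to show that the vectors $u(a)-u(\emptyset)$ span $\mathbb R^C$. Let $\lambda$ be orthogonal to all of them. Take a simple path from a seed with last edge $(j,k)$, and open exactly its edges. Closing the last edge raises $u_j$, lowers $u_k$ and changes no other utility. So $\lambda_j$ and $\lambda_k$ are both positive, both negative or both zero. All nodes are reachable from a fixed seed, so all coordinates of $\lambda$ have the same sign. As $u(\alpha)-u(\emptyset)$ is strictly positive, $\lambda=0$.
\end{proof}

Choose $\eta$ with $v_i-3\eta\ge\beta_i\rho_i$ for all $i$, and put $V_i^1=v_i+\eta$ and $V_i^0=v_i-\eta$. Let $M\ge1$ bound all values of $|u_i|$, $|\hat u_i|$ and $\beta_i+n\gamma_i$. Choose $\delta>0$ with $M\delta\le\eta$.

Time is divided into \emph{blocks} of $H=H_1+H_2$ stages. A block has a \emph{working phase} of $H_1$ stages, followed by an \emph{audit phase} of $H_2$ stages. Fix a cyclic permutation $c$ of $C$, and call $c(i)$ the \emph{controller} of $i$. In each block, the controller privately holds a \emph{state} $x_i\in\{0,1\}$, initially $1$. The construction will make $V_i^{x_i}$ the value per stage of node $i$, up to utility carried over from the previous audit phase. In particular, this value will not depend on the states of the other nodes.

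\subsection{The Working Phase}
Each node keeps a \emph{mode} in $\{0,1\}^C\cup\{\bot\}$. The phase consists of an announcement, followed by $T$ repetitions of a check and a round. Nodes in mode $\bot$ still take part in checks.

\paragraph{Announcement.} For each $j$ in turn, $c(j)$ runs a $\Send$ with input $x_j$ to a fixed out-neighbor. It takes the \emph{output} as coordinate $j$ of its mode. This coordinate is then copied by $\Send$ steps down a fixed spanning out-tree rooted at $c(j)$. Each node adopts the output that it obtains.

\paragraph{Check.} For all distinct $i,j,k$ and all $m\in\{0,1\}^C$, run a certificate around $i$ from $j$ to $k$, with input $1$ iff the mode of $j$ is $m$. At the end, each $k$ switches to $\bot$ unless all certificates addressed to it for its own mode had output $1$.

\paragraph{Round.} A round lasts $T$ stages. For each $m$, fix a \emph{schedule} $a^m(1),\dots,a^m(T)$ whose empirical distribution is within $O(1/T)$ of $\alpha^m$. A round is \emph{typical for $m$} if the empirical distribution of its traffic is within $\delta$, in $\ell_1$ distance, of the law of the traffic under $\alpha^m$.

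Consider the pure strategy profiles for one round in which nodes use only their observations from that round and open only scheduled edges. Let $\sigma^m$ be one that \emph{maximizes the probability of a typical round}. By Hoeffding's inequality, opening every scheduled edge already gives a typical round except with negligible probability. So the same holds for $\sigma^m$.

A node in mode $m$ plays its part of $\sigma^m$, and a node in mode $\bot$ opens nothing. At the end of the round, a node in mode $m$ switches to $\bot$ if one of its in-edges $e$ carried fewer than $(\ell_e(\alpha^m)-\delta)T$ packets.

\medskip
This defines the \emph{protocol} for the phase, with $H_1=T^2+O(TL^2)$. The first step of each trial and the first step announcing each $x_j$ are \emph{private}. All other inputs, and all modes, are functions of the earlier traffic. We use these functions to define the inputs and modes of a node even when it deviates.

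A round is \emph{common} if all nodes enter it in the same mode $m\ne\bot$. A step or round \emph{fails} in the following three cases:
\begin{itemize}
\item it is a non-private step with input $1$ and output $0$;
\item it is the private step of a trial, and no packet enters its sender;
\item it is a common round that is not typical for the common mode.
\end{itemize}
If all nodes follow the protocol during a step or round, it fails with negligible probability, whatever happened before.

\begin{lemma}\label{lem:smooth}
Suppose that nothing fails and that no non-private $\Send$ with input $0$ has output $1$. Then all nodes keep one mode $m\neq\bot$ throughout the checks and rounds, and every round is typical for $m$.
\end{lemma}
\begin{proof}
Every non-private $\Send$ copies its input, so the announcement gives all nodes the same mode $m$. Every hop with input $1$ has output $1$, so a check preserves this mode. The next round is then common, hence typical, and a typical round makes nobody switch. The claim follows by induction.
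\end{proof}

A node is \emph{regular} as long as, in the current working phase, it has followed the protocol and no packet has reached it from outside $C$. Otherwise it is \emph{irregular}. Each node knows whether it is regular. Observing a deviation of another node does not make it irregular.

\subsection{Scores and Transfers}
Fix a node $i$, and write $\omega=\omega_i$. Number the stages of the block from $0$, so that the previous audit phase occupies stages $-H_2,\dots,-1$. In the first block, these are fictitious stages with no open edge. We shall have $H_2=O(TL^4)$, and so $H=T^2(1+o(1))$. Having fixed $T$, we take $\omega$ so close to $1$ that $M\sum_{t=-H_2}^{H}|\omega^t-1|\le1$. Define
\[
w^t=\begin{cases}\beta_ir_i(a^t)-\gamma_i|y_i^t|&\text{if }x_i=0\text{ and }t\ge0,\\ \hat u_i(y^t)&\text{otherwise,}\end{cases}
\qquad W=\sum_{t=-H_2}^{H_1-1}\omega^tw^t .
\]
Each $w^t$ is an unbiased estimate of $u_i(a^t)$ and satisfies $|w^t|\le M$. It depends only on the traffic and on the actions of the other nodes.

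We next define a \emph{score} $\Phi$, which will replace utility as the objective of $i$. Let $K=3MT^2$. If some other node is irregular at the end of the phase, set $\Phi=-K$ when $x_i=1$ and $\Phi=K$ when $x_i=0$. Otherwise there are two cases.

\paragraph{State $x_i=1$.} The \emph{allowed} edges of a step are those that the protocol opens. In a private step, we use input $1$ for this definition. The allowed edges of a common round are the scheduled ones. A step or common round $g$ is \emph{bad} if it fails, if a packet crosses an out-edge of $i$ that is not allowed, or if it is the private step announcing $x_i$ and has output $0$.

Let $\epsilon_g$ be the probability that $g$ is bad, given the earlier traffic, when all nodes follow the protocol during $g$. It is negligible. It does not depend on $z$ or on the states of other nodes, because the sender of a trial is not a seed and cannot affect whether it holds the packet. Summing over all steps and common rounds, set
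\[
\Phi=K\sum_g\bigl(\epsilon_g-\one[g\text{ is bad}]\bigr).
\]

\paragraph{State $x_i=0$.} Let $g$ range over the hops with input $0$ in the certificates around $i$ of the checks. With $\phi_0(g)$ as in Lemma~\ref{lem:hop}, set
\[
\Phi=K\sum_g\bigl(\one[g\text{ has output }1]-\phi_0(g)\bigr).
\]
Thus $i$ is rewarded for forgeries, but its best way to obtain them is to follow the protocol.

\medskip
In all cases, the \emph{transfer} of $i$ is
\begin{equation}\label{eq:theta}
\Theta=\frac{1-\omega^H}{1-\omega}\,V_i^{x_i}+\Phi-W .
\end{equation}

\begin{lemma}\label{lem:score}
For large $T$, the following hold.
\begin{enumerate}
\item[(a)] Fix all the states, and suppose that the other nodes follow the protocol. Then $\E\Phi\le0$ for every strategy of $i$, with equality if $i$ follows the protocol.
\item[(b)] In every history, $\Theta\le-2$ if $x_i=1$, and $\Theta\ge2$ if $x_i=0$.
\end{enumerate}
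\end{lemma}
\begin{proof}[outline]
For (a), each term of $\Phi$ has conditional mean at most $0$, and the protocol attains $0$. For (b), the constant $K$ covers every exceptional event. Outside these events, a node in state $1$ earns more than $V_i^1$ per stage. A node in state $0$ earns less than $V_i^0$ whatever it does, because the checks cut it off after it cheats. Appendix~\ref{app:score} has the complete proof.
\end{proof}

\subsection{The Audit Phase}
The controller will pay $\Theta$ through its choice of the next state. The signs in Lemma~\ref{lem:score}(b) make this possible, since the value can only fall from state $1$ and only rise from state $0$. However, the data that determine $\Theta$ are scattered and too long to be sent. We therefore sample them in a way that preserves the signs.

The \emph{record} of a node for a stage consists of its action and the traffic on its incident edges, both restricted to $G[C]$. Its \emph{transcript} has three parts: whether it is regular, its records for the stages of the working phase outside rounds, and the number of packets on each incident edge in each round. The \emph{items} of a block are its $T$ rounds and the $H_2$ stages of the previous audit phase. Let $I=T+H_2$ be their number.

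After the working phase, each node draws one item uniformly and independently. Its \emph{report} consists of its transcript, the index of that item, and its records for that item. Reports are encoded as strings of a fixed length $O(TL^2)$. Let $\zeta$ denote the tuple of reports of the nodes other than $i$.

\begin{lemma}\label{lem:est}
For each value of $x_i$, there is a function $\hat\Theta$ on tuples of strings with $|\hat\Theta|\le T^{O(1)}$ such that:
\begin{enumerate}
\item[(a)] given any history up to the end of the working phase, $\E\hat\Theta(\zeta)=\Theta$;
\item[(b)] $\hat\Theta\le-2$ everywhere if $x_i=1$, and $\hat\Theta\ge2$ everywhere if $x_i=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi$ be the transcripts of the nodes other than $i$, and $z_d$ their records for item $d$. The transcripts determine the traffic in all steps and the modes of all nodes. Hence
\[
\Theta=f_0(\xi)+\sum_df_d(\xi,z_d),
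\]
where $f_d$ collects the terms $-\omega^tw^t$ of item $d$ and, for a common round, its term in $\Phi$ if there is one. All these functions are bounded by $T^{O(1)}$.

Suppose that $x_i=1$. Let $\bar f_d(\xi)$ be the maximum of $f_d(\xi,z_d)$ over the records $z_d$ that occur with $\xi$ in some history. We claim that $f_0(\xi)+\sum_d\bar f_d(\xi)\le-2$.

The proof of Lemma~\ref{lem:score}(b) uses only $|w^t|\le M$ for the stages of the previous audit phase. If $\xi$ shows an irregular node, it uses only this bound for every stage, and the claim follows. Otherwise, the rounds of different histories with transcripts $\xi$ can be combined freely. Indeed, a regular node acts in a round only on its mode and its observations in that round, and its later behavior in the phase depends on that round only through the counts. So the maxima over the rounds are attained together, and the claim follows from Lemma~\ref{lem:score}(b).

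Now define
\[
\hat\Theta=f_0+\sum_d\bar f_d+I^{\,n-1}\sum_d\one[\text{all }j\ne i\text{ drew }d]\,(f_d-\bar f_d).
\]
Each indicator has mean $I^{-(n-1)}$, which gives (a). The last sum is not positive, which gives (b). On strings that cannot occur, set $\hat\Theta=-2$. For $x_i=0$, use minima and the value $2$.
\end{proof}

The audit phase consists of one \emph{audit of $i$} for each node $i$ in turn. For every $j\ne i$, every position of its report and every $b\in\{0,1\}$, the protocol runs a certificate around $i$ from $j$ to $c(i)$. Its input is $1$ iff that position contains $b$. This takes $H_2=O(TL^4)$ stages in total.

Let $S$ be the set of tuples of strings all of whose bits are confirmed by a certificate with output $1$. Given a table $\pi$ with $\|\pi-\hat\Theta\|_\infty\le1$, the controller computes the \emph{payment}
\[
P=\max_{\zeta'\in S}\pi(\zeta'),\qquad\text{or }P=\min\hat\Theta-1\text{ if }S=\emptyset .
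\]
The payment is a nondecreasing function of the outputs, so $i$ has no interest in blocking them. The next lemma chooses $\pi$ to cancel the errors of the certificates exactly.

\begin{lemma}\label{lem:pay}
For large $T$ and each value of $x_i$, there is a table $\pi$ with the following property. For every $\zeta$, if the other nodes follow the protocol in the audit of $i$, then $\E P\le\hat\Theta(\zeta)$ for every strategy of $i$. Equality holds for the \emph{reference strategy}, which plays the strategy of Lemma~\ref{lem:hop}(c) in each hop.
\end{lemma}
\begin{proof}
Let $F_\zeta(\pi)$ be the expected payment under the reference strategy. It is continuous in $\pi$. By Lemma~\ref{lem:hop}, $S=\{\zeta\}$ except with negligible probability. Payments are bounded by $T^{O(1)}$, so $|F_\zeta(\pi)-\pi(\zeta)|\le1$ for large $T$. Therefore $\pi\mapsto\hat\Theta+\pi-F(\pi)$ maps the cube $\|\pi-\hat\Theta\|_\infty\le1$ into itself. By Brouwer's theorem it has a fixed point, and there $F(\pi)=\hat\Theta$.

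Fix $\zeta$ and the outputs of an initial segment of the hops. The expected payment under the reference strategy is nondecreasing in each of these outputs. This holds because $P$ is nondecreasing, each later input is either fixed or an earlier output, and $\phi_1\ge\phi_0$. In each hop, the reference strategy maximizes the probability of output $1$ for either input. By backward induction over the hops, it is optimal.
\end{proof}

At the end of the block, $c(i)$ privately draws the next state of $i$. It is $1$ with probability
\begin{equation}\label{eq:trans}
x_i+\frac{(1-\omega)P}{2\eta\,\omega^H}.
\end{equation}
We have $P\le-1$ if $x_i=1$, $P\ge1$ if $x_i=0$, and $|P|\le T^{O(1)}$. So this is a probability once $\omega$ is close enough to $1$.

\subsection{Sequential Rationality}\label{sec:seq}
We return to the whole overlay, and run the construction separately in each core component. A core node is \emph{unconstrained} during its own audit, and during a working phase in which it has become irregular. A strategy \emph{conforms} if it opens only core edges and follows the protocol wherever the node is not unconstrained. A node outside the core conforms by opening nothing.

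\begin{lemma}\label{lem:conform}
Consider a conforming profile, with beliefs obtained as a limit of completely mixed profiles that converge to it. After every private history of every node, some conforming continuation strategy is optimal among all continuation strategies.
\end{lemma}
\begin{proof}[outline]
The transfers make the utility of $i$ telescope. Up to a constant, $i$ maximizes a discounted sum of terms $\Phi+P-\hat\Theta$, one per block. Lemmas~\ref{lem:score}(a) and~\ref{lem:pay} identify a conforming way to do so. Appendix~\ref{app:conform} has the complete proof.
\end{proof}

It remains to fill in the unconstrained behavior. We use the limit argument of Fudenberg and Levine~\cite{FL83} and the one-deviation property~\cite{HJS}. The latter states that, under perfect recall and consistent beliefs, a strategy is optimal at every information set if no change at a single information set is profitable. With discounting, it extends from finite games to our game by truncating the deviation.

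\begin{lemma}\label{lem:exist}
Some conforming profile is a sequential equilibrium.
\end{lemma}
\begin{proof}
For each $N$, restrict all nodes to conforming choices, and fix these choices after stage $N$. With probability $1/N$, independently, replace each chosen action by a uniformly random set of out-edges. Treat each of the finitely many remaining information sets as a separate agent, and take a Nash equilibrium of this finite game. The resulting behavior is completely mixed.

Along a subsequence, strategies and beliefs converge at every information set. The limit profile conforms and its beliefs are consistent. Discounted utilities are continuous under pointwise convergence, so no conforming change at a single information set is profitable. By the one-deviation property, each continuation strategy is optimal among conforming ones. By Lemma~\ref{lem:conform}, it is optimal among all.
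\end{proof}

\subsection{The Core is Sufficient}
We can now combine the construction with Theorem~\ref{thm:nec}.

\begin{theorem}\label{thm:main}
Suppose that some pattern on the core edges gives every core node $i$ a utility greater than $\beta_i\rho_i$. Then a pattern $\alpha$ is sustainable if and only if
\begin{enumerate}
\item $\ell_e(\alpha)=0$ for every edge $e$ outside the core, and
\item $u_i(\alpha)\ge\beta_i\rho_i$ for every node $i$.
\end{enumerate}
Both conditions are necessary without the hypothesis.
\end{theorem}
\begin{proof}
Utilities are linear in reliabilities and loads, so necessity follows from Theorem~\ref{thm:nec}.

For sufficiency, delete from each profile in the support of $\alpha$ the edges that never carry a packet under that profile. This changes no reliability or load, and leaves only core edges. Mix in a small amount of the pattern in the hypothesis, and a much smaller amount of the uniform distribution on sets of core edges. On each core component we obtain a pattern with full support and $v_i>\beta_i\rho_i$, as close to the original as we wish.

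Take the equilibrium of Lemma~\ref{lem:exist}. On its path, all nodes follow the protocol in every working phase. By Lemma~\ref{lem:smooth}, except with negligible probability, all rounds of a block are typical for a single mode. Rounds fill a fraction $1-o(1)$ of the block. So the law of the traffic in the component, averaged over any block, is within $\delta+o(1)$ of a mixture of its laws under the patterns $\alpha^m$.

Loads are linear in this law, and so are reliabilities by Lemma~\ref{lem:traffic}. They are therefore within $\varepsilon$ of the target if we choose $\eta$ small, then $\delta$ small, then $T$ large, and finally $\bar\omega$ close to $1$. Nodes outside the core have reliability $\rho_i$, as under $\alpha$. For the window in Definition~\ref{def:sus}, take a common multiple of the block lengths.
\end{proof}

\begin{corollary}\label{cor:eff}
Consider a gossip protocol with $p_i[j]>0$ exactly on the core edges. For each core node, let
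\[
\theta_i=\bar p_i\,\frac{1-q_i}{1-q_i-\rho_i}.
\]
The protocol is sustainable if $\beta_i/\gamma_i>\theta_i$ for every core node. It is not sustainable if $\beta_i/\gamma_i<\theta_i$ for some core node, even when all actions are publicly observed.
\end{corollary}
\begin{proof}
Each core node is reachable from another seed of its component, so $1-q_i>\rho_i$. Hence $u_i-\beta_i\rho_i$ has the sign of $\beta_i/\gamma_i-\theta_i$. Apply Theorems~\ref{thm:main} and~\ref{thm:nec}(b).
\end{proof}

\begin{corollary}\label{cor:top}
An edge carries packets with positive probability in some equilibrium, for some benefits, costs and discount factors, if and only if it is a core edge. This holds for both Nash and sequential equilibrium.
\end{corollary}
\begin{proof}
Necessity is Theorem~\ref{thm:nec}(a). Opening all core edges gives each of them a positive load, and is sustainable for large ratios by Corollary~\ref{cor:eff}.
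\end{proof}

As an illustration, take two directed cycles that share a single node $i$. Each has $k\ge1$ further nodes, all served with probability $1/2$, and $\rho_i=0$. If every edge is open, the reliability is $1-4^{-k}$. An accusation cannot pass from one cycle to the other without crossing $i$, and a punishment by one cycle alone costs $i$ less than $2^{-k}$ in reliability. Nevertheless, every $\theta_j$ is at most $3$, for all $k$.

\section{Discussion and Future Work}\label{sec:disc}
For patient nodes, a designer needs only strong connectivity and undirected 2-connectivity through the source. Both can be tested in linear time. On such an overlay, a trusted monitor does not lower the critical benefit-to-cost ratio. The cost of doing without one falls instead on patience.

We have not optimized that cost. The sampling in Lemma~\ref{lem:est} alone makes our required horizon exponential in the size of a core component, so the construction is not a practical protocol. The natural next question is how the least sufficient horizon depends on the overlay. Short paths between the neighbors of a node, as recommended in~\cite{VR13}, may well matter there.

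We also leave open the degenerate case in which no pattern is strictly profitable for all core nodes. Lossy links would need new ideas, since we use the fact that both ends of an edge see the same traffic. Collusion, malicious nodes and churn are outside our model.

\appendix

\section{Monitoring with Packets}\label{app:hop}
\subsubsection{Proof of Lemma~\ref{lem:hop}.}
The source's choices and the draws made during a hop are independent of the past. So anything that $i$ learned earlier acts only as private randomization.

\paragraph{Send.} On input $0$ the edge $(j,k)$ is closed, so $\phi_0=0$ and every strategy attains it. Any strategy that is optimal for input $1$ then satisfies (c). If all nodes follow the step, input $1$ gives output $1$ as soon as the first node of the supply path is served once. This proves (b).

\paragraph{Relay.} The actions of the other nodes are constant during the step, and whether $i$ holds the packet does not depend on its own action. So, for either input and every choice of the source, keeping $(i,k)$ open maximizes the count. This is what the step prescribes. The count is then binomial with $L$ trials. Its success probability is $\rho_i$ on input $0$, since no edge into $i$ is open. It is at least $\rho_i+(1-\rho_i)\rho_o$ on input $1$. Hoeffding's inequality bounds both errors by $e^{-\Omega(L)}$, which is negligible.

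\paragraph{Challenge.} Part (b) follows by a union bound over the $O(L)$ steps. For (a) and (c), note that the other nodes start afresh in each trial. The maximum probability of passing all trials is thus the $L$-th power of the maximum for one trial, and it suffices to study one trial.

Consider its first step. The other nodes open only edges of the supply path of $k$, and possibly $(k,j)$. This path contains $i$, and its nodes before $i$ are not dominated. So $j$ is either off the path or after $i$ on it. A packet that crosses $(k,j)$ therefore cannot reach $i$ along edges opened by the others. Hence the observations of $i$ in this step, and with them its actions, do not depend on $z$.

Let $A$ be the event that a packet enters $k$ during this step. Since $k$ is not a seed, $A$ says that $k$ holds some packet, so it does not depend on $z$ either. Moreover, $k$ can hold a packet only if $i$ does, and it holds every packet of $i$ when the supply path is open. So following the step maximizes $\Pr[A]$.

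Given $A$ and the observations of $i$, the first output equals $z$ and is uniform. The rest of the trial is then a decision problem for $i$ that does not depend on its earlier behavior. On input $0$, no later action of another node in the trial depends on $z$. So every strategy passes with conditional probability exactly $1/2$. This gives $\phi_0\le2^{-L}$ and proves (a). For (c), let $i$ follow the first step, and then play a strategy that is optimal given $A$ and input $1$.\hfill\qed

\section{Scores and Transfers}\label{app:score}
\subsubsection{Proof of Lemma~\ref{lem:score}(a).}
If $x_i=0$, Lemma~\ref{lem:hop}(a) shows that each term of $\Phi$ has conditional mean at most $0$, with equality under the protocol.

Let $x_i=1$. Fix a step or common round $g$ and the history before it. We show that $g$ is bad with probability at least $\epsilon_g$ under any strategy of $i$. Equality holds under the protocol by definition.

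Given a strategy, consider the \emph{trimmed} strategy that simulates it but opens only allowed edges. The two produce the same traffic until a packet crosses an out-edge of $i$ that is not allowed, and that event makes $g$ bad. So trimming does not increase the probability that $g$ is bad, and we may assume that $i$ opens only allowed edges.

If $g$ is a common round in mode $m$, the other nodes play $\sigma^m$. The strategy of $i$ is a mixture of pure strategies of the kind over which $\sigma^m$ was chosen. By that choice, none gives a smaller probability of failure than $\epsilon_g$.

If $g$ is a step, the actions of the others are constant during $g$. Opening more allowed edges only increases the traffic, and so can only prevent $g$ from being bad. The protocol opens all allowed edges of $i$, except possibly when $i$ is the sender of a private step. In that case the action of $i$ is irrelevant. In a trial, it does not affect whether $i$ holds the packet. In an announcement, the state being announced is not $x_i$, so the step is not bad.\hfill\qed

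\subsubsection{Proof of Lemma~\ref{lem:score}(b).}
By the choice of $\omega$, replacing all discount weights by $1$ changes $\Theta$ by at most $2$. Also $|V_i^{x_i}|\le M$ and $|w^t|\le M$. Therefore
\begin{equation}\label{eq:crude}
|\Theta-\Phi|\le2MH+2\le K-3
\end{equation}
for large $T$. The sums $K\sum_g\epsilon_g$ and $K\sum_g\phi_0(g)$ are negligible, so we may take them to be at most $1$. The stages outside rounds, including the previous audit phase, contribute $o(T^2)$ to $W$.

\paragraph{State $x_i=1$.} If another node is irregular or something is bad, then $\Phi\le1-K$, and~\eqref{eq:crude} gives $\Theta\le-2$.

Otherwise $\Phi\le1$ and nothing fails. A non-private $\Send$ with input $0$ cannot have output $1$: a regular sender keeps its edge closed, and a packet from $i$ would make the step bad. By Lemma~\ref{lem:smooth}, all rounds are typical for one mode $m$. The announcement of $x_i$ was not bad, so $m_i=1$. In each round,
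\[
\sum_t\hat u_i(y^t)\ge T\bigl(u_i(\alpha^m)-M\delta\bigr)\ge T(v_i+2\eta).
\]
Hence $\Theta\le-\eta T^2+o(T^2)\le-2$.

\paragraph{State $x_i=0$.} If another node is irregular, or some hop counted in $\Phi$ has output $1$, then $\Phi\ge K-1$, and~\eqref{eq:crude} gives $\Theta\ge2$.

Otherwise $\Phi\ge-1$, all other nodes are regular, and no certificate around $i$ with input $0$ has output $1$. This has the following consequence:
\begin{quote}
$(\ast)$ If some $k\ne i$ has mode $m\ne\bot$ after a check, then every $j\ne i$ had mode $m$ before that check.
\end{quote}
The controller announces $x_i$ with input $0$, so coordinate $i$ of its initial mode is $0$. Modes change only to $\bot$. Hence any $m$ in $(\ast)$ has $m_i=0$. We now bound $\sum_tw^t$ in each round, distinguishing three kinds of rounds.

First, suppose that all nodes other than $i$ enter the round in mode $\bot$. They open nothing, so $w^t\le\beta_i\rho_i\le v_i-3\eta$ in every stage.

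Second, suppose that one of them enters in a mode $m\ne\bot$, and that none of them is in mode $\bot$ at the end of the round. By $(\ast)$, they all have mode $m$. They open only scheduled edges, so $r_i(a^t)\le r_i(a^m(t))$. No out-neighbor of $i$ switched to $\bot$, so each out-edge $e$ of $i$ carried at least $(\ell_e(\alpha^m)-\delta)T$ packets. Therefore
\[
\sum_tw^t\le T\bigl(u_i(\alpha^m)+n\gamma_i\delta\bigr)+O(1)\le T(v_i-2\eta)+O(1).
\]

In any remaining round, some node other than $i$ ends in mode $\bot$. By $(\ast)$, all later rounds are of the first kind. So there is at most one such round, and it contributes at most $MT$.

Altogether $W\le T^2(v_i-2\eta)+o(T^2)$, and $\Theta\ge\eta T^2-o(T^2)\ge2$.\hfill\qed

\section{Sequential Rationality}\label{app:conform}
\subsubsection{Proof of Lemma~\ref{lem:conform}.}
Fix a node $i$ and a private history $h_i$. From now on the other nodes conform, so none of them opens an edge outside the core. If $i$ is not a core node, it receives packets only from the source, and opening nothing is optimal.

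Let $i$ belong to the core component $C$. No packet will enter $C$ from another node. Opening an edge that leaves $C$ therefore has a cost and no effect on play in $C$. So it suffices to consider continuation strategies that open only core edges. Under these, every future $w^t$ has the same expectation as the utility of $i$ in that stage.

\paragraph{The objective of $i$.} Index the quantities of block $k$ by $k$. Let $J_k=V_i^{x_i}/(1-\omega)$, where $x_i$ is the state of $i$ in that block. Equation~\eqref{eq:theta} can be rewritten as
\[
W_k=J_k-\omega^HJ_{k+1}+\Phi_k+(P_k-\hat\Theta_k)+N_k,
\]
where
\[
N_k=(\hat\Theta_k-\Theta_k)+(\omega^HJ_{k+1}-\omega^HJ_k-P_k).
\]
Each bracket in $N_k$ has mean zero given the history just before the relevant draws. For the first this is Lemma~\ref{lem:est}(a), and for the second it follows from~\eqref{eq:trans}. Once the draws are made, the bracket is fixed. So $i$ cannot influence $\E N_k$.

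Let $h_i$ lie in block $k_0$. Multiply the identity by $\omega^{(k-k_0)H}$ and sum over $k\ge k_0$. All terms are bounded, and the terms in $J$ telescope to $J_{k_0}$, which is already fixed. The sums $W_k$ cover every future stage exactly once, and their terms for past stages are also fixed. Consequently, maximizing the continuation utility of $i$ is the same as maximizing
\begin{equation}\label{eq:obj}
\E\sum_{k\ge k_0}\omega^{(k-k_0)H}\bigl(\Phi_k+P_k-\hat\Theta_k\bigr).
\end{equation}

\paragraph{Phases that have not begun.} In a future working phase, the other nodes of $C$ start regular and remain so, whatever $i$ does. By Lemma~\ref{lem:score}(a), its score has mean at most $0$, with equality if $i$ follows the protocol.

In a future audit of $i$, the other nodes follow the protocol. By Lemma~\ref{lem:pay}, $P_k-\hat\Theta_k$ has mean at most $0$, with equality under the reference strategy. Both maxima are $0$ whatever happened before, and both are attained by conforming behavior. In particular, what $i$ does in the audits of other nodes does not affect the maximum of~\eqref{eq:obj}, so it may follow the protocol there.

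It remains to treat the term that is in progress at $h_i$. If $h_i$ lies in the audit of another node, there is no such term. If $i$ is unconstrained at $h_i$, it remains so until the end of the current audit or working phase. It faces a finite decision problem, and any solution conforms.

\paragraph{A regular node in a working phase.} We must show that the protocol maximizes $\E[\Phi_{k_0}\mid h_i]$. On full histories in which another node of $C$ is already irregular, the score is constant. On all other full histories, the other nodes will remain regular. Group the latter by the full history $h^0$ at the start of the block, which includes the states. Fix a group of positive belief.

Under a completely mixed profile, the probability of a play of $C$ in this group is a product of four factors:
\begin{itemize}
\item the probability of $h^0$;
\item the probability of the source's choices in $C$ and the draws in $C$ since $h^0$;
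\item the probabilities of the prescribed actions, which tend to $1$;
\item the probability that no packet enters $C$ from outside.
\end{itemize}
The last factor is the same throughout the group, because regular nodes send nothing out of $C$. So, within the group, the limit belief about play in $C$ is obtained by Bayes' rule from the protocol, given the states in $h^0$. In particular, the part of $h_i$ in the current phase has positive probability under the protocol with these states.

Suppose that some continuation gave a larger conditional mean score than the protocol in this group. Then $i$ could follow the protocol from the start of the phase and switch to that continuation upon observing this part of $h_i$. This would give $\E\Phi>0$, contradicting Lemma~\ref{lem:score}(a). Hence the protocol is optimal in every group, and so at $h_i$.\hfill\qed

\end{document}
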